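# A short proof of the sensitivity theorem for network aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Parise and Ozdaglar on convex games with polyhedral strategy sets and a continuously differentiable, strongly monotone operator. Such a game has a unique Nash equilibrium. Where the active constraints are linearly independent and strictly complementary, the equilibrium is continuously differentiable in the cost parameters, and its Jacobian is given by a formula free of multipliers. Our proof applies one elementary test twice: if the operator points outward on a sphere, then the variational inequality has a solution inside. A large sphere gives existence. A small sphere around the first-order prediction gives differentiability together with the formula. No implicit function theorem or preliminary continuity estimate is used.

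## I. Introduction

In a network aggregative game (NAG), a player is affected by the others only through a weighted sum of its neighbours' strategies. Models of opinion formation, financial contagion and congestion take this form. Their costs usually contain parameters, such as shocks or road capacities, and a planner needs to know how the equilibrium responds to them. Parise and Ozdaglar [1, Theorem 1] answered this question for smooth, strongly monotone games with polyhedral constraints, at equilibria satisfying linear independence and strict complementarity.

Their proof takes existence and uniqueness from the theory of variational inequalities [2]. It takes differentiability of the primal-dual solution, and stability of the active set, from [3, Theorem 7.16]. It then differentiates the KKT system, eliminates the derivative of the multipliers, and ends with a Schur complement argument. The later paper [4] also imports differentiability from the literature.

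Our contribution is a *proof of the whole theorem in which the existence argument also yields the derivative*. For a parameter change $\delta$, we test the operator on a sphere of radius $\varepsilon\|\delta\|$ centred at the predicted equilibrium. The first-order effect of $\delta$ cancels, and strong monotonicity makes the remaining term positive. The equilibrium therefore lies inside the sphere, which is exactly what differentiability means. Beyond calculus and linear algebra, we use only the contraction principle and the projection onto a convex set.

The shortest earlier proof we know applies the implicit function theorem to the KKT equations of the active constraints, in the manner of Fiacco [5] and Tobin [6], and checks that the multipliers stay positive. It needs a separate existence argument. We keep that existence argument and the sign check. The implicit function theorem, the differentiation of the KKT system and the elimination are replaced by the two identities (9) and the single estimate (10).

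Other proofs also add a second tool to the existence argument. Dafermos [7] and Li et al. [8] differentiate a projection fixed-point equation, which requires differentiability of the projection. Gawronsky and Huang [9, Appendix C.8.5] linearize a particular game on the orthant directly, after a separate stability estimate has fixed the active set. The theories in [10]–[12] cover more general situations and use correspondingly more machinery.

The individual ingredients of our proof are classical. The sphere test goes back to Hartman and Stampacchia [13] and Moré [14], and the contraction that proves it is that of Lions and Stampacchia [15]. For equations, Halkin [16] obtained differentiable implicit functions from a fixed-point argument near the linearized solution, and this is the closest precedent for our idea. The null-space matrix in (7) is standard in quadratic programming [17, Chapter 16]. We claim only the combination, in which one lemma proves both halves of the theorem.

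Section II contains the model, the theorem and its complete proof. Section III comments on the assumptions, and Section IV concludes.

*Notation:* $\nabla_x f$ is the Jacobian of $f$ and $\|\cdot\|$ is the Euclidean norm. We write $[A;B]$ and $[x^i]_{i=1}^N$ for vertical stacking. Vector inequalities are componentwise. For a square matrix $M$, symmetric or not, $M\succeq0$ means $u^\top Mu\ge0$ for all $u$. For a nonempty closed convex set $\mathcal K$, the projection $\Pi_{\mathcal K}$ is $1$-Lipschitz, and $x=\Pi_{\mathcal K}(u)$ satisfies $(x-u)^\top(x'-x)\ge0$ for all $x'\in\mathcal K$. The contraction principle says that a map $\mathcal K\to\mathcal K$ with Lipschitz constant below $1$ has a fixed point.

## II. Network aggregative games

### A. The model

The setting is that of [1]. There are $N$ players, and the network has a non-negative adjacency matrix $P$ with zero diagonal. Player $i$ chooses $x^i\in\mathcal X^i\subseteq\mathbb R^n$ and pays

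$$J^i(x^i,z^i(x),y^i),\qquad z^i(x):=\sum_{j=1}^N P_{ij}x^j,$$

where $y^i\in\mathcal Y^i\subseteq\mathbb R^{d_i}$ is a parameter. Put $x:=[x^i]_{i=1}^N$, $y:=[y^i]_{i=1}^N$, $\mathcal X:=\prod_i\mathcal X^i$ and $\mathcal Y:=\prod_i\mathcal Y^i$, and call this game $\mathcal G(y)$. Limits and neighbourhoods in $y$ are taken relative to $\mathcal Y$.

**Assumption 1 (Constraints).** Each $\mathcal X^i$ is a nonempty polyhedron. We write $\mathcal X=\{x\mid Bx\le b,\ Hx=h\}$.

**Assumption 2 (Cost function).** For every parameter and all feasible strategies of the opponents, each player's cost is differentiable and convex in its own strategy.

The corresponding assumptions of [1] also require a strictly feasible point, strong convexity and second derivatives, so they imply ours.

**Definition 1 (Nash equilibrium).** A point $x\in\mathcal X$ is a Nash equilibrium of $\mathcal G(y)$ if, for every $i$, $x^i$ minimizes $J^i(\cdot,z^i(x),y^i)$ over $\mathcal X^i$.

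### B. Variational inequalities and the sphere test

**Definition 2 (Variational inequality).** A point $x\in\mathcal C$ solves $\mathrm{VI}(\mathcal C,f)$ if $f(x)^\top(x'-x)\ge0$ for all $x'\in\mathcal C$.

The operator of the game is

$$F(x,y):=\big[\nabla_{x^i}J^i(x^i,z^i(x),y^i)^\top\big]_{i=1}^N.\tag{1}$$

**Proposition 1 (Equilibria and VIs).** Under Assumptions 1 and 2, the Nash equilibria of $\mathcal G(y)$ are exactly the solutions of $\mathrm{VI}(\mathcal X,F(\cdot,y))$.

*Proof.* A point minimizes a differentiable convex function over a convex set if and only if it solves the VI of the gradient. Adding the players' inequalities gives the VI on $\mathcal X$. Varying one block at a time recovers each player's inequality. ∎

The game enters only through this standard fact. As in [1], what follows therefore also applies to games without an aggregative structure.

**Assumption 3 (Strong monotonicity).** $F$ is continuously differentiable on $\mathcal X\times\mathcal Y$. For each $y\in\mathcal Y$ there is $\alpha(y)>0$ such that

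$$\big(F(x,y)-F(x',y)\big)^\top(x-x')\ge\alpha(y)\|x-x'\|^2\qquad\forall x,x'\in\mathcal X.\tag{2}$$

**Lemma 1 (Sphere test).** Let Assumption 3 hold. Fix $y\in\mathcal Y$, a closed convex set $\mathcal C\subseteq\mathcal X$, a centre $c\in\mathcal C$ and a radius $\rho>0$. Suppose that

$$v^\top F(c+v,y)>0\quad\text{whenever } c+v\in\mathcal C\text{ and }\|v\|=\rho.\tag{3}$$

Then $\mathrm{VI}(\mathcal C,F(\cdot,y))$ has a solution $x$ with $\|x-c\|<\rho$.

*Proof.* On the compact convex set $\mathcal K:=\{x\in\mathcal C\mid\|x-c\|\le\rho\}$, the map $f:=F(\cdot,y)$ has a Lipschitz constant $\ell$. By (2), for $t>0$ the map $T(x):=\Pi_{\mathcal K}(x-tf(x))$ satisfies

$$\|T(x)-T(x')\|^2\le\big(1-2t\alpha(y)+t^2\ell^2\big)\|x-x'\|^2 .$$

For small $t$ it is thus a contraction of $\mathcal K$. Its fixed point $x$ satisfies $f(x)^\top(x'-x)\ge0$ for all $x'\in\mathcal K$. Taking $x'=c$ and comparing with (3) gives $\|x-c\|<\rho$. Every segment from $x$ to a point of $\mathcal C$ then has an initial piece in $\mathcal K$, so the inequality extends to all $x'\in\mathcal C$. ∎

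### C. The sensitivity theorem for constrained games

**Assumption 4 (Constraint qualification).** Let $\bar x$ be the Nash equilibrium for a parameter $\bar y\in\mathcal Y$. Let $B^0x\le b^0$ be the inequalities active at $\bar x$, and put $A:=[B^0;H]$ and $a:=[b^0;h]$. We require that

1. $A$ has full row rank;
2. the multipliers of the active inequalities are positive, that is,

$$F(\bar x,\bar y)+A^\top[\bar\lambda;\bar\mu]=0\quad\text{with }\bar\lambda>0.\tag{4}$$

This is Assumption 4 of [1], with the zero multipliers of the inactive inequalities left out.

**Theorem 1.** *Under Assumptions 1–3, the game $\mathcal G(y)$ has exactly one Nash equilibrium $x^\star(y)$ for each $y\in\mathcal Y$. Let Assumption 4 also hold at $\bar y$, and put $\bar x:=x^\star(\bar y)$, $D:=\nabla_xF(\bar x,\bar y)$ and $G:=\nabla_yF(\bar x,\bar y)$. Then $x^\star$ is continuously differentiable in a neighbourhood of $\bar y$, and*

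$$\nabla_yx^\star(\bar y)=-MG,\qquad M\succeq0,\tag{5}$$

*where*

$$M:=L-LA^\top[ALA^\top]^{-1}AL,\qquad L:=D^{-1}.\tag{6}$$

*If $D$ is singular, the same conclusions hold with*

$$M:=Z[Z^\top DZ]^{-1}Z^\top,\tag{7}$$

*where the columns of $Z$ form a basis of $\ker A$.*

The singular case is not part of the statement in [1], and Section III explains why we include it. If $A$ is empty, (6) reads $M=L$. If $\ker A=\{0\}$, both formulas read $M=0$.

*Proof.* *1) A large sphere.* Fix $y\in\mathcal Y$ and $c\in\mathcal X$. If $c+v\in\mathcal X$ and $\|v\|=\rho$, then (2) gives

$$v^\top F(c+v,y)\ge\alpha(y)\rho^2-\|F(c,y)\|\rho,$$

which is positive for large $\rho$. By Lemma 1 and Proposition 1, an equilibrium exists. If $x$ and $x'$ are both equilibria, adding their VIs shows that the left side of (2) is at most $0$, so $x=x'$.

*2) The matrix $M$.* Write $\alpha:=\alpha(\bar y)$. For $v\in\ker A$, the point $\bar x+tv$ is feasible for all small $t$ of either sign. The VI at $\bar x$, and (2) divided by $t^2$ with $t\to0$, give

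$$v^\top F(\bar x,\bar y)=0,\qquad v^\top Dv\ge\alpha\|v\|^2\qquad\forall v\in\ker A.\tag{8}$$

Hence $Z^\top DZ$ is invertible. So is $ALA^\top$ when $L$ exists. Indeed, if $ALA^\top w=0$, then $v:=LA^\top w$ lies in $\ker A$ and $v^\top Dv=(Av)^\top w=0$. Thus $v=0$, and $w=0$ by the rank condition.

Multiplying out (6) or (7) gives the only two properties of $M$ that we use:

$$AM=0,\qquad v^\top DM=v^\top\quad\forall v\in\ker A.\tag{9}$$

For any $u$, the vector $v:=Mu$ lies in $\ker A$, so $u^\top Mu=v^\top u=v^\top DMu=v^\top Dv\ge0$. This proves $M\succeq0$.

*3) A small sphere.* Fix $\varepsilon>0$. For $y=\bar y+\delta\in\mathcal Y$ with $\delta\ne0$ small, set

$$\mathcal C:=\{x\in\mathcal X\mid Ax=a\},\qquad c:=\bar x-MG\delta,\qquad\rho:=\varepsilon\|\delta\|.$$

We have $c\in\mathcal C$, because $AM=0$ and the inactive inequalities remain strict near $\bar x$. Let $c+v\in\mathcal C$ with $\|v\|=\rho$, so that $v\in\ker A$. Expanding $F$ to first order at $(\bar x,\bar y)$ and using (8) and (9), we get

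$$\begin{aligned}v^\top F(c+v,y)&=v^\top\big[F(\bar x,\bar y)+D(v-MG\delta)+G\delta+o(\|\delta\|)\big]\\&=v^\top Dv+o(\|\delta\|^2)\ \ge\ \big(\alpha\varepsilon^2-o(1)\big)\|\delta\|^2.\end{aligned}\tag{10}$$

The remainder is uniform in $v$, since $\|v-MG\delta\|\le(\varepsilon+\|MG\|)\|\delta\|$. So (3) holds for all small $\delta$, and Lemma 1 gives a solution $x_y$ of $\mathrm{VI}(\mathcal C,F(\cdot,y))$ with

$$\|x_y-\bar x+MG\delta\|<\varepsilon\|\delta\|.\tag{11}$$

*4) The point $x_y$ is the equilibrium.* By (11), $x_y\to\bar x$ as $\delta\to0$. For small $\delta$, the inequalities inactive at $\bar x$ are therefore inactive at $x_y$. As in (8), $F(x_y,y)$ is then orthogonal to $\ker A$, so

$$F(x_y,y)=-A^\top[\lambda;\mu],\qquad[\lambda;\mu]:=-(AA^\top)^{-1}AF(x_y,y).$$

By (4) and the continuity of $F$, we have $\lambda\to\bar\lambda>0$. Hence, for small $\delta$, $\lambda>0$ and

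$$F(x_y,y)^\top(x-x_y)=\lambda^\top(b^0-B^0x)\ge0\qquad\forall x\in\mathcal X.$$

Thus $x_y=x^\star(y)$. Since $\varepsilon$ was arbitrary, (11) says that $x^\star$ is differentiable at $\bar y$ with Jacobian $-MG$.

We have also just verified Assumption 4, with the same $A$, at every $y$ near $\bar y$. The expression used for $M$ remains defined at those parameters, so the argument applies to each of them. Hence $x^\star$ is differentiable, and in particular continuous, near $\bar y$. Its Jacobian is $-MG$ evaluated at $(x^\star(y),y)$, which is continuous in $y$. ∎

## III. Remarks on the assumptions

### A. Strong monotonicity

In [1, Definition 3], inequality (2) is identified with the condition $\nabla_xF(x,y)-\alpha(y)I\succeq0$ on $\mathcal X$. That condition implies (2), by integration along segments, and it makes $D$ invertible. Under it, (6) always applies, and Theorem 1 gives the full statement of [1].

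When $\mathcal X$ has empty interior, (2) is strictly weaker, as is also noted in [18, Section 7], and $L$ need not exist. For example, take two players with $\mathcal X^1=\mathbb R$, $\mathcal X^2=\{0\}$, $P_{12}=P_{21}=1$ and

$$J^i=\tfrac12(x^i)^2+(z^i-y^i)x^i .$$

Then (2) holds with $\alpha=1$, but every entry of $D$ equals $1$. Formula (7) gives $-MG=\operatorname{diag}(1,0)$, in agreement with $x^\star(y)=[y^1;0]$. Theorem 1 thus covers both readings of the definition.

The proof needs no lower bound on $\alpha(y)$ that is uniform in $y$. The conclusion of Lemma 1 does not involve this constant, and (10) uses only $\alpha(\bar y)$.

### B. Multipliers

No existence theorem for multipliers is hidden in Assumption 4. The first identity in (8) follows from the VI alone and places $F(\bar x,\bar y)$ in the range of $A^\top$. Under the rank condition, the equation in (4) therefore has exactly one solution, and Assumption 4.2 only prescribes the sign of $\bar\lambda$. That sign is used once, in Step 4, and the multipliers are never differentiated.

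## IV. Conclusion

Under the hypotheses of [1, Theorem 1], existence of the Nash equilibrium and its sensitivity formula follow from the same sphere test, applied at two scales. The identities (9) produce the cancellation on the small sphere, and they also give $M\succeq0$. The applications in [1] to quadratic network games and atomic routing games can therefore use this argument wherever they invoke that theorem.
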